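# Higher-Order Joint Mirrors: Finite Sample False Discovery Control for Partial Conjunction Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature examined in $K$ experiments is often of interest as soon as it is non-null in $r$ of them. The joint mirror (JM) procedure of Deng, He and Zhang controls the false discovery rate (FDR) for this problem. However, it is built for $r=K$, and for $r<K$ its expected number of discoveries can stay bounded however strong the signals are. We construct mirrors of higher order that apply to every $r$. Under any adaptive unmasking rule, they control in finite samples a modified FDR that charges a false discovery for each experiment by which it falls short of $r$. We also prove an exponential tail bound for the realized error. The case $r=K$ contains both error guarantees known for the JM procedure and removes the non-adaptivity restriction from the second. Finally, we show that a data-driven mirror procedure attains the best first-order power possible under conditional mirror conservatism.

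## 1 Introduction

Suppose that each of $m$ features is tested in $K$ experiments, and that we want to report the features with an effect in at least $r$ of them. Mediation analysis is the case $r=K=2$. In replicability analysis the requirement $r=K$ is often too strict, since a real association may be absent from one tissue or population. The null hypothesis is then a partial conjunction hypothesis (PCH): at least $\kappa=K-r+1$ components of the feature are null.

Benjamini and Heller (2008) tested such hypotheses with combined p-values. Wang et al. (2022) gained power by filtering, with an asymptotic guarantee at the nominal FDR level. The filters of Dickhaus et al. (2026) and Tran and Leung (2025) have finite sample guarantees for independent experiments. Liu and Lin (2026) obtained asymptotic control, with minimax properties, for independent components and exactly uniform nulls. The multi-environment knockoff filter of Li et al. (2022) is closer to our approach. It tests the PCH in finite samples using signs alone, which it summarizes by the number of negative ones.

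Our starting point is the JM procedure of Deng, He and Zhang (2023), henceforth DHZ, which builds on Barber and Candès (2015) and Lei and Fithian (2018). It allows dependence within a feature and learns its rejection region interactively. Write $\mathrm{FDR}_\kappa$ for the FDR under the PCH with parameter $\kappa$. Theorem 1 of DHZ states that
$$\mathrm{FDR}_\kappa\le q/\kappa,\qquad \kappa=1,\dots,K.$$
Their Theorem 2 gives the stronger bound $\sum_{\kappa=1}^K\mathrm{FDR}_\kappa\le q$, but only for rules that learn nothing from the unmasked data. This excludes their adaptive variants JM.Product and JM.EmptyPoset. DHZ close by asking for a less conservative procedure designed for the PCH that keeps a finite sample guarantee.

We give such a procedure. It takes features with several large p-values as negative controls, and it disguises each control by reflecting a random subset of those p-values. Our contributions are as follows.

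- *Finite sample control for every PCH.* For each $\kappa$ and every adaptive rule, the procedure satisfies $\sum_{v=\kappa}^K\mathrm{FDR}_v\le q$ (Theorem 1). It can use any rejection region on which at least $r$ p-values are below $1/2$. Theorems 1 and 2 of DHZ are special cases.
- *Exponential tails.* The probability of making at least $n$ discoveries with a realized error of at least $(1+\epsilon)q$ decays exponentially in $n$, uniformly over the rules (Theorem 2).
- *Optimality.* We bound the power of all procedures that are valid under conditional mirror conservatism, and we attain the bound with a mirror procedure (Theorems 3 and 4).
- *Power improvement.* The new procedure has power tending to one in settings where the JM procedure makes a bounded expected number of discoveries (Proposition 3).

Section 2 describes the procedure and its error guarantees. Section 3 treats the optimal choice of mirrors, Section 4 compares power with earlier methods, and Section 5 discusses limitations. Proofs are in the appendix.

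## 2 Methodology

### 2.1 Basic setups

Feature $i\in[m]=\{1,\dots,m\}$ has p-values $\mathbf p_i=(p_{1i},\dots,p_{Ki})$. Let $N_i\subseteq[K]$ be its set of null components, and put $\kappa_i=|N_i|$. Fix $\kappa\in[K]$, $r=K-\kappa+1$ and $q\in(0,1)$. The null set is $\mathcal H_0^\kappa=\{i:\kappa_i\ge\kappa\}$. For a set of discoveries $\widehat{\mathcal S}$, define
$$
\mathrm{FDP}_\kappa=\frac{|\widehat{\mathcal S}\cap\mathcal H_0^\kappa|}{|\widehat{\mathcal S}|\vee1},\qquad
\mathrm{mFDP}_\kappa=\frac{\sum_{i\in\widehat{\mathcal S}}(\kappa_i-\kappa+1)_+}{|\widehat{\mathcal S}|\vee1}=\sum_{v=\kappa}^K\mathrm{FDP}_v. \tag{1}
$$
Their expectations are $\mathrm{FDR}_\kappa$ and $\mathrm{mFDR}_\kappa$. The weight $(\kappa_i-\kappa+1)_+$ is the number of non-null components that feature $i$ lacks in order to have $r$. The modified FDR of DHZ is $\mathrm{mFDR}_1$.

We identify $\mathbf p_i$ with the pair $(\tilde{\mathbf p}_i,T_i)$. Here $\tilde p_{ki}=\min(p_{ki},1-p_{ki})$ are the *masked values*, and $T_i=\{k:p_{ki}\ge1/2\}$ is the *pattern*.

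### 2.2 Conditional mirror conservatism

Our assumption on a feature $i$ is that, for all $k\in N_i$ and $0\le a_1\le a_2\le1/2$,
$$
\mathbb P(p_{ki}\in[a_1,a_2]\mid\text{all other p-values})\le\mathbb P(p_{ki}\in[1-a_2,1-a_1]\mid\text{all other p-values}). \tag{2}
$$
DHZ assume this inequality given the other components of $\mathbf p_i$, together with independence of $\mathbf p_i$ from the other features. Their assumptions therefore imply (2).

Call a nonnegative function $g$ on the subsets of $[K]$ *$N$-increasing* if $g(T)\le g(T\cup\{k\})$ for all $T$ and all $k\in N$. Inequality (2) extends from intervals to open sets, and then by regularity to all Borel subsets of $[0,1/2)$. Writing $\mathbf p_{-i}$ for the p-values of the other features, we conclude that
$$
g_i(T):=\mathbb P(T_i=T\mid\tilde{\mathbf p}_i,\mathbf p_{-i})\quad\text{is almost surely $N_i$-increasing.} \tag{3}
$$

### 2.3 Mirrors of higher order

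A mirror procedure labels each feature as a *candidate* for rejection, a *control*, or *discarded*. The analyst sees the masked values and a *tag*, but is not told which features are candidates and which are controls.

**Definition 1 (Mirror scheme).** A mirror scheme consists of a constant $w>0$, a finite set of tags $y$, and measurable functions $\phi_y(x,T),\psi_y(x,T)\ge0$ with $\sum_y(\phi_y+\psi_y)\le1$. A feature with masked values $x$ and pattern $T$ becomes a candidate with tag $y$ with probability $\phi_y(x,T)$, and a control with tag $y$ with probability $\psi_y(x,T)$. Otherwise it is discarded.

The scheme *covers* a loss $\lambda:\{0,\dots,K\}\to[0,\infty)$ if, for all $x$, $y$, $N$ and every $N$-increasing $g$,
$$
\lambda(|N|)\sum_T\phi_y(x,T)g(T)\le w\sum_T\psi_y(x,T)g(T). \tag{4}
$$

Our main construction is the following.

**Definition 2 (Mirror of order $d$).** Let $1\le d\le\kappa$ and $w=2^d-1$. Choose a set $J=J(x)$ of $r+d-1$ experiments, for example those with the smallest masked values.

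1. If $|T\cap J|<d$, the feature is a candidate with tag $T$.
2. If $|T\cap J|=d$, it is a control with tag $T\setminus B$, where $B$ is a uniformly chosen nonempty subset of $T\cap J$.
3. If $|T\cap J|>d$, it is discarded.

The masked values and the tag $y$ define a *displayed vector*, with coordinates $1-x_k$ for $k\in y$ and $x_k$ otherwise. A candidate displays its own p-values. A control displays its p-values with those in $B$ reflected.

For $d=1$, the scheme is not randomized and $w=1$. For $d=\kappa$, every feature with at least $r$ p-values below $1/2$ is a candidate. For $\kappa=d=1$, we recover the scheme of DHZ. (They also discard features with a p-value equal to $1/2$, which does not affect (4).)

**Proposition 1.** *The mirror of order $d$ covers $\lambda(v)=(v-\kappa+1)_+$.*

**Example 1.** Suppose that non-null p-values are below $1/2$, and that each null p-value is continuous and symmetric about $1/2$ given the others. Then, given $\tilde{\mathbf p}_i$, the pattern $T_i$ is uniform on the subsets of $N_i$.

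Under the scheme of DHZ, feature $i$ is a control $\kappa_i$ times as often as it is a candidate. Thus true discoveries with $0<\kappa_i<\kappa$ inflate the estimated error.

Under the mirror of order $\kappa$, a feature with $\kappa_i<\kappa$ is never a control. A feature with $\kappa_i=\kappa$ is a candidate exactly $w$ times as often as it is a control, at every displayed vector. If all $\kappa_i\le\kappa$, then $w$ times the number of controls displayed in any fixed region is an unbiased estimate of the number of null candidates in that region.

### 2.4 Higher-order joint mirror procedure

We allow a fixed, possibly empty, set $I_0$ of *pilot* features, which are always discarded. The scheme may be chosen using their p-values and all the masked values, provided that $w$, the tag set and the covered loss $\lambda$ are fixed in advance.

At step $t$ there is a masked set $\mathcal M_t$ containing $R_t$ candidates and $A_t$ controls. The available information $\mathcal F_t$ consists of all masked values and tags, the sets $\mathcal M_{-1},\dots,\mathcal M_t$, the counts $A_t$ and $R_t$, and the p-values and labels of the features outside $\mathcal M_t$.

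> **Algorithm 1. Higher-order joint mirror procedure.**
>
> **Input:** the p-values, a mirror scheme and a level $q$.
>
> **Initialization:** Draw the labels and tags independently across features. Let $\mathcal M_{-1}$ be the set of candidates and controls.
>
> **Search step:** For $t=0,1,\dots$, choose $\mathcal M_t\subseteq\mathcal M_{t-1}$ using $\mathcal F_{t-1}$ and possibly independent randomness. Stop at the first time $\tau$ with $w(1+A_\tau)\le qR_\tau$.
>
> **Output:** the set $\widehat{\mathcal S}$ of candidates in $\mathcal M_\tau$, or $\widehat{\mathcal S}=\emptyset$ if $\tau=\infty$.

For instance, $\mathcal M_t$ may consist of the features whose displayed vectors lie in an adaptively shrinking region.

Put $\lambda_i=\lambda(\kappa_i)$ and $W=\sum_{i\in\widehat{\mathcal S}}\lambda_i$. Let $e_j=\sum_{I\subseteq\widehat{\mathcal S},\,|I|=j}\prod_{i\in I}\lambda_i$, so that $e_1=W$. Both theorems below follow from the inequalities
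$$
\mathbb E\left[\mathbf 1\{\tau<\infty\}\,e_j\Big/\binom{A_\tau+j}{j}\right]\le w^j,\qquad j=1,2,\dots \tag{5}
$$
We prove (5) by extending the leave-one-out argument of Barber, Candès and Samworth (2020), which DHZ applied to non-adaptive rules. With an adaptive rule, changing one label changes the count of controls and hence the whole path. We therefore compare the true run with a run in which that count is understated by $j$.

**Theorem 1 (Finite sample FDR and mFDR control).** *Suppose that the scheme covers $\lambda$, and that (2) holds for every feature with $\lambda_i>0$. Then, for every unmasking rule,*
$$\mathbb E\{W/(|\widehat{\mathcal S}|\vee1)\}\le q.$$
*In particular, let $1\le d\le\kappa\le K$ and suppose that (2) holds for all $i\in\mathcal H_0^\kappa$. Then the mirror of order $d$ satisfies*
$$\mathrm{FDR}_\kappa\le\mathrm{mFDR}_\kappa=\sum_{v=\kappa}^K\mathrm{FDR}_v\le q.$$

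The scheme of DHZ covers $\lambda(v)=v$, and hence every smaller loss. Taking $\lambda(v)=\kappa\mathbf 1\{v\ge\kappa\}$ gives their Theorem 1. Taking $\lambda(v)=v$ gives their Theorem 2 for all adaptive rules, for which their results yield only $\mathrm{mFDR}_1\le q(1+1/2+\dots+1/K)$.

The constant $q$ cannot be lowered. In Example 1, take $d=\kappa$, $\mathcal M_0=\mathcal M_{-1}$ and all $\kappa_i\in\{0,\kappa\}$. Choose the proportions so that a limiting fraction $q'<q$ of the candidates is null. The law of large numbers gives $\mathbb P(\tau=0)\to1$ and $\mathrm{FDR}_\kappa\to q'$.

**Theorem 2 (Exponential tail).** *Under the assumptions of Theorem 1, let $b=\max_v\lambda(v)$. For every unmasking rule, every $\epsilon>0$ and every $n\ge1$,*
$$
\mathbb P\left\{W\ge(1+\epsilon)q|\widehat{\mathcal S}|,\ |\widehat{\mathcal S}|\ge n\right\}\le\exp\left\{-\frac{\epsilon^2qn}{2(1+\epsilon)(b+w)}\right\}.
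$$

For the mirror of order $d$, this applies to $\mathrm{FDP}_\kappa$ with $b=1$ and to $\mathrm{mFDP}_\kappa$ with $b=r$. Katsevich and Ramdas (2020) gave simultaneous bounds for interactive paths that are built forwards. Theorem 2 concerns shrinking paths that may use the current number of controls, and it allows unknown unequal weights.

**Remark 1 (Reducing $w$).** A nonempty output has at least $w/q$ elements. If the null p-values have non-decreasing densities given all other p-values, the asymmetric masking of Chao and Fithian (2021), also used by DHZ, reduces $w$.

Fix $\alpha\in(0,1/2]$ and $\zeta=(1-\alpha)/\alpha$. Redefine $T=\{k:p_k\ge\alpha\}$, with masked value $(1-p_k)/\zeta$ for $k\in T$ and $p_k$ otherwise. A change of variables gives $g_i(T\cup\{k\})\ge\zeta g_i(T)$ for $k\in N_i\setminus T$. In Definition 2, draw $B$ with probability $\zeta^{-|B|}/w$, where $w=(1-\alpha)^{-d}-1$.

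Each term in (8) below then acquires a factor $\zeta^{-|B|}$, and $\zeta^{-|B|}g_i(y\cup B)\ge g_i(y)$ for $B\subseteq N_i\setminus y$. Thus (4) holds for $g=g_i$, which is all that the proofs of Theorems 1 and 2 use. The choice $\alpha=1-2^{-1/d}$ gives $w=1$.

## 3 Optimal Mirror Schemes

Theorem 3 of DHZ identifies the best unmasking order for their scheme. We now compare mirror procedures with all valid procedures.

### 3.1 Oracle procedure

Let the pairs $(N_i,\mathbf p_i)$ be independent with a common law $G$. Let $\mathfrak G(P)$ be the set of laws $G$ under which $\mathbf p_i$ has marginal law $P$ and (2) holds given the sets $N_i$. The data cannot distinguish between members of $\mathfrak G(P)$. Write $P\phi=\mathbb E\phi(\mathbf p_1)$ and $G_0\phi=\mathbb E_G[\phi(\mathbf p_1)\mathbf 1\{\kappa_1\ge\kappa\}]$.

Call a nonempty family $U$ of patterns a *$\kappa$-upset* if there is a set $N(U)$ of size $\kappa$ such that the members of $U$ agree outside $N(U)$, and $U$ is closed under adding elements of $N(U)$. Note that $|U|\le2^\kappa$.

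In this section $w=2^\kappa-1$. Let $\mathcal L$ be the polytope of pairs of vectors $(\phi,\psi)$, indexed by patterns, such that
$$
\phi,\psi\ge0,\qquad\phi+\psi\le1,\qquad\sum_{T\in U}\phi(T)\le w\sum_{T\in U}\psi(T)\quad\text{for all $\kappa$-upsets }U. \tag{6}
$$
An *$\mathcal L$-scheme* is a measurable map $x\mapsto(\phi(x,\cdot),\psi(x,\cdot))\in\mathcal L$, viewed as a scheme with a single tag.

If $|N|\ge\kappa$, every $N$-increasing function is a nonnegative combination of indicators of $\kappa$-upsets. To see this, choose $\kappa$ elements of $N$, fix the pattern outside them, and take level sets. Hence every $\mathcal L$-scheme covers $\mathbf 1\{v\ge\kappa\}$, and it satisfies $G_0\phi\le wP\psi$ for all $G\in\mathfrak G(P)$. For $0<q\le1$, define
$$
\Gamma_P(q)=\sup\{P(\phi-w\psi):(\phi,\psi)\text{ is an $\mathcal L$-scheme and }wP\psi\le qP\phi\}. \tag{7}
$$

**Theorem 3 (Upper bound for all procedures).** *Consider any sequence of possibly randomized procedures with $\limsup_{m\to\infty}\mathrm{FDR}_\kappa\le q$ under every $G\in\mathfrak G(P)$.*

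*(a) If they make at least $\rho m$ discoveries with probability tending to one, then $\rho\le\Gamma_P(q)/(1-q)$.*

*(b) If, under every $G\in\mathfrak G(P)$, they make at least $\gamma m$ true discoveries with probability tending to one, then $\gamma\le\Gamma_P(q)$.*

We measure power in probability because expected power can be raised by randomizing the level (Nie and Wu, 2023). The proof uses a largest null component compatible with $P$, an idea found for simple nulls in Genovese and Wasserman (2004). Here the dual of that maximization turns out to be a mirror scheme with the fixed constant $w=2^\kappa-1$.

In two cases, the explicit mirrors of Section 2 are already optimal.

**Proposition 2.** *(a) If $\kappa=1$, the supremum in (7) may be restricted to $\phi=u(x)\mathbf 1\{T=\emptyset\}$ and $\psi=u(x)\mathbf 1\{|T|=1\}$ with $0\le u\le1$.*

*(b) If $G$ satisfies the conditions of Example 1 and $\kappa_1\le\kappa$ almost surely, then*
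$$\Gamma_P(q)=\sup\{(P-G_0)\phi:0\le\phi\le1,\ G_0\phi\le qP\phi\},$$
*and the supremum in (7) may be restricted to randomized rejection regions for the mirror of order $\kappa$.*

By part (a), the mirror regions of DHZ are optimal for $r=K$, even though they count a null feature $\kappa_i$ times. In part (b), the right-hand side is the value of the Bayes oracle that knows $G$.

### 3.2 Feasible procedure

Take the first $n_0=\lfloor\sqrt m\rfloor$ features as the pilot set, with empirical law $\widehat P$. Divide $[0,1/2]^K$ into $D$ equal dyadic cubes, where $D$ is the largest power of $2^K$ not exceeding $\sqrt{n_0}$. Put $\delta=n_0^{-1/8}$. Among the $\mathcal L$-schemes that are constant on each cube, solve the linear program
$$\text{maximize }\widehat P(\phi-w\psi)\quad\text{subject to}\quad\widehat P(w\psi-q\phi)\le-\delta.$$
Use $\phi=\psi=0$ if it is infeasible. Then run Algorithm 1 with $\mathcal M_0=\mathcal M_{-1}$ and any rule thereafter.

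**Theorem 4 (Attainment).** *The feasible procedure has $\mathrm{FDR}_\kappa\le q$ for every $m$ whenever (2) holds on $\mathcal H_0^\kappa$. In the model of Section 3.1, suppose that $\Gamma_P(q')>0$ for some $q'<q$. Then, under every $G\in\mathfrak G(P)$,*
$$|\widehat{\mathcal S}\setminus\mathcal H_0^\kappa|/m\ge\Gamma_P(q)-o_{\mathbb P}(1).$$
*If in addition $\Gamma_P(q)<\Gamma_P(1)$, then $|\widehat{\mathcal S}|/m\to\Gamma_P(q)/(1-q)$ in probability.*

Since $\Gamma_P$ is non-decreasing, the condition involving $q'$ excludes at most one level with $\Gamma_P(q)>0$. The condition $\Gamma_P(q)<\Gamma_P(1)$ says that the FDR constraint is binding. No smoothness of $P$ is needed.

## 4 Power Comparisons

By Theorem 1 of DHZ, the JM procedure can test the PCH at level $q$ by running at level $\kappa q$. The next result compares this method with ours.

**Proposition 3.** *(a) Suppose that $\kappa q<1$, and that every feature satisfies (2) and has $\kappa_i\ge1$. For every $m$ and every unmasking rule, the JM procedure at level $\kappa q$ has*
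$$\mathbb E|\widehat{\mathcal S}|\le4/(1-\kappa q)^2.$$

*(b) Fix $K$, and let $m_1=m-|\mathcal H_0^\kappa|\to\infty$. Suppose that there are $\eta_m=o(m_1/m)$ such that $\mathbb P(p_{ki}\ge1-\eta_m)\le\eta_m$ for all $k$ and $i$, and all but $o_{\mathbb P}(m_1)$ of the non-null features have at least $r$ p-values in $[0,\eta_m]$. Use a mirror of any order $d$, with $J$ indexing the smallest masked values. Starting from $\mathcal M_0=\mathcal M_{-1}$, unmask one feature at a time, in decreasing order of the $r$th smallest displayed value. Then the fraction of non-null features discovered tends to one in probability.*

The rule in (b) does not need to know $\eta_m$, and it allows $m_1=o(m)$. Both parts apply, for example, when the nulls are uniform and each signal is sufficiently strong in exactly $r<K$ experiments.

The tags also retain information that is lost by counting signs.

**Example 2.** Let $K=3$ and $\kappa=2$. Let $N_i=\{3\}$ with probability $1/3$, and $N_i=\{1,2\}$ otherwise. Given these sets, all p-values are independent. They are uniform on $[0,1]$ if null and uniform on $[0,1/2)$ if not.

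The masked values are independent of $(N_i,T_i)$. Given $|T_i|=0$, $1$ or $2$, the feature is null with probability $1/2$, $2/3$ or $1$, respectively. Hence any procedure based only on the pairs $(\tilde{\mathbf p}_i,|T_i|)$ has $\mathrm{FDR}_2\ge\mathbb P(\widehat{\mathcal S}\ne\emptyset)/2$. At level $q$, it makes a discovery with probability at most $2q$. This applies to the sign-counting filter of Li et al. (2022) with the statistics $1/2-p_{ki}$.

Under the mirror of order two, every control has pattern $\{1,2\}$, so no control carries the tag $\{3\}$. Let $\mathcal M_0$ be the set of features with that tag. As $m\to\infty$, the procedure discovers half of the signals without any error.

## 5 Discussions

We have extended the JM procedure to every partial conjunction hypothesis. The extension controls a weighted error under all adaptive rules, both in expectation and in the tail, and the resulting class of procedures is optimal to first order.

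Several limitations remain. Mirrors of order $d\ge2$ are randomized. Condition (2) does not cover general correlation between features. The optimality in Section 3 is for fixed $P$ and is relative to (2), so methods that assume exactly uniform nulls may do better under that stronger assumption. The linear program grows rapidly with $K$, whereas the mirrors of Definition 2 require only sorting. Finally, our comparisons are analytical. A numerical study of the choice of $d$ and $\alpha$ would be useful.

## Appendix: Proofs of the Theoretical Results

### A.1 Coverage

*Proof of Proposition 1.* Fix $x$, a tag $y$, a set $N$ with $|N|=\kappa+v$ for some $v\ge0$, and an $N$-increasing $g$. Every tag has $s:=d-|y\cap J|\ge1$.

The only candidate pattern with tag $y$ is $y$ itself, so $\sum_T\phi_y(x,T)g(T)=g(y)$. The control patterns that can receive this tag are $y\cup B$ with $B\subseteq J\setminus y$ and $|B|=s$. Each receives it with probability $1/w$. Keeping only the sets $B\subseteq N$ gives
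$$
w\sum_T\psi_y(x,T)g(T)=\sum_{B\subseteq J\setminus y,\ |B|=s}g(y\cup B)\ge\binom{|(N\cap J)\setminus y|}{s}g(y). \tag{8}
$$
Exactly $\kappa-d$ experiments lie outside $J$. Hence $|N\cap J|\ge d+v$ and $|(N\cap J)\setminus y|\ge s+v$. Finally, $\binom{s+v}{s}\ge v+1=\lambda(|N|)$. ∎

### A.2 Finite sample error control

We condition on any independent randomness used by the unmasking rule. Let $Y_i$ be the tag of feature $i$, with $Y_i=*$ if it is discarded. Let $C_i$ and $Q_i$ be the indicators that it is a candidate and a control, respectively. For $I\subseteq[m]$, put
$$\mathcal G_I=\sigma\{(\tilde{\mathbf p}_i,Y_i)_{i\in I},\ (\mathbf p_i,Y_i,C_i,Q_i)_{i\notin I}\}.$$
We use two lemmas, both under the assumptions of Theorem 1.

**Lemma 1.** *For every $I\subseteq[m]$ and every $\mathcal G_I$-measurable $h\ge0$,*
$$\mathbb E\Big[h\prod_{i\in I}\lambda_iC_i\Big]\le w^{|I|}\,\mathbb E\Big[h\prod_{i\in I}Q_i\Big].$$

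**Lemma 2.** *Inequality (5) holds for every $j\ge1$.*

*Proof of Theorem 1.* If $\tau=\infty$, then $W=0$. Otherwise $|\widehat{\mathcal S}|=R_\tau\ge w(1+A_\tau)/q$. By (5) with $j=1$,
$$\mathbb E\frac{W}{|\widehat{\mathcal S}|\vee1}\le\frac qw\,\mathbb E\left[\mathbf 1\{\tau<\infty\}\frac{W}{1+A_\tau}\right]\le q.$$
The second statement follows from Proposition 1 and (1). ∎

*Proof of Theorem 2.* We apply Markov's inequality to an elementary symmetric polynomial, as in Schmidt, Siegel and Srinivasan (1995). Put $s=qn$, $L=\epsilon s/(b+w)$ and $j=\lceil L\rceil$. For $0\le l<j$ we have $l<L$, and so $(1+\epsilon)s-lb>s+lw$.

Work on the event in the theorem. Summing over ordered $j$-tuples of distinct discoveries gives $j!\,e_j\ge\prod_{l=0}^{j-1}(W-lb)$. The stopping condition gives $w^jj!\binom{A_\tau+j}{j}\le\prod_{l=0}^{j-1}(qR_\tau+lw)$. Therefore
$$
\frac{e_j}{w^j\binom{A_\tau+j}{j}}\ge\prod_{l=0}^{j-1}\frac{(1+\epsilon)qR_\tau-lb}{qR_\tau+lw}\ge\prod_{l=0}^{j-1}\frac{(1+\epsilon)s-lb}{s+lw}=:\Pi,
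$$
since each factor is non-decreasing in $R_\tau$. Using $\log z\ge1-1/z$,
$$
\log\Pi\ge\sum_{l=0}^{j-1}\frac{\epsilon s-l(b+w)}{(1+\epsilon)s}=\frac{b+w}{(1+\epsilon)s}\sum_{l=0}^{j-1}(L-l)\ge\frac{(b+w)L^2}{2(1+\epsilon)s}=\frac{\epsilon^2s}{2(1+\epsilon)(b+w)}.
$$
By (5) and Markov's inequality, the event has probability at most $1/\Pi$. ∎

It remains to prove the lemmas.

*Proof of Lemma 1.* First let $I=\{i\}$. We may assume that $\lambda_i>0$ and $i\notin I_0$. Let $\mathcal K$ be generated by $\tilde{\mathbf p}_i$ and the p-values, tags and labels of the other features.

The scheme is a function of $(\tilde{\mathbf p}_i,\mathbf p_{-i})$. The other tags and labels are functions of the same variables and of independent randomness. Thus $\mathbb P(T_i=T\mid\mathcal K)=g_i(T)$. By (3) and (4), for each tag $y$,
$$
\lambda_i\mathbb P(C_i=1,Y_i=y\mid\mathcal K)=\lambda_i\sum_T\phi_y(\tilde{\mathbf p}_i,T)g_i(T)\le w\,\mathbb P(Q_i=1,Y_i=y\mid\mathcal K).
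$$
On $\{Y_i=y\}$, the variable $h$ equals some $\mathcal K$-measurable $h_y\ge0$. Multiplying by $h_y$, summing over $y$ and taking expectations proves the claim.

For general $I$, replace the factors $\lambda_iC_i$ by $wQ_i$ one at a time. At each step, the product of $h$ and the other factors is $\mathcal G_{\{i\}}$-measurable, so the case just proved applies. ∎

*Proof of Lemma 2.* Write the rule as $\mathcal M_{t+1}=\Phi_t(\mathcal D_t,A_t)$, where $\mathcal D_t$ is the information in $\mathcal F_t$ other than the two counts. This is possible because $R_t=|\mathcal M_t|-A_t$. Extend $\Phi_t$ measurably to all arguments, so that its value is always a subset of the current masked set.

For an integer $a$, define *run $a$* as follows. It starts from $\mathcal M^a_{-1}=\mathcal M_{-1}$ and applies the same maps $\Phi_t$, but with $A_t$ replaced by
$$A_t^a=a-\#\{\text{controls outside }\mathcal M_t^a\}.$$
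It stops at the first $t\ge0$ with $A_t^a\ge0$ and $w(1+A_t^a)\le q(|\mathcal M_t^a|-A_t^a)$. Let $\mathcal M^a$ and $A^a$ be its terminal set and count. If it never stops, set $\mathcal M^a=\emptyset$ and $A^a=0$. The true procedure is run $A_{-1}$.

For $|I|=j$, let $a(I)$ be the number of controls outside $I$, and put
$$h_I=\mathbf 1\{I\subseteq\mathcal M^{a(I)}\}\Big/\binom{A^{a(I)}+j}{j}.$$
We claim that $h_I$ is $\mathcal G_I$-measurable. Both $a(I)$ and $\mathcal M_{-1}$ are $\mathcal G_I$-measurable. As long as all of $I$ is masked, the inputs to $\Phi_t$ involve the features in $I$ only through their masked values and tags. By induction, run $a(I)$ is determined by $\mathcal G_I$ up to and including the first decision to unmask a member of $I$. If such a decision occurs, then $h_I=0$. This proves the claim.

If all members of $I$ are candidates, then $a(I)=A_{-1}$. Hence
$$\sum_{|I|=j}h_I\prod_{i\in I}\lambda_iC_i=\mathbf 1\{\tau<\infty\}\,e_j\Big/\binom{A_\tau+j}{j}.$$

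If all members of $I$ are controls, then $a(I)=a^*:=A_{-1}-j$, which does not depend on $I$. If run $a^*$ stops, its terminal set contains exactly $A^{a^*}+j$ controls. It therefore contains exactly $\binom{A^{a^*}+j}{j}$ such sets $I$. Whether or not it stops,
$$\sum_{|I|=j}h_I\prod_{i\in I}Q_i\le1.$$
Apply Lemma 1 to each $h_I$ and sum over $I$. ∎

### A.3 Optimality

The following lemma converts a valid rejection function into a mirror scheme.

**Lemma 3.** *Let $0\le\phi\le1$ be measurable, with $G_0\phi\le qP\phi$ for all $G\in\mathfrak G(P)$. Then there is $G^*\in\mathfrak G(P)$ with $(P-G_0^*)\phi\le\Gamma_P(q)$.*

*Proof of Theorem 3.* Let $R$ and $V$ be the numbers of discoveries and false discoveries. In case (b), put $\rho=\gamma$. We may assume that $\rho>0$. In both cases, $E_m=\{R\ge\rho m\}$ has probability tending to one.

Put $u_m=c_m\mathbf 1_{E_m}m/(R\vee1)$, with $c_m$ chosen so that $\mathbb Eu_m=1$. Then $\rho\le c_m\mathbb P(E_m)\le1$, and $u_m\le2/\rho$ for large $m$. Define
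$$\phi_m(p)=\frac1m\sum_{i=1}^m\mathbb E[u_m\mathbf 1\{i\in\widehat{\mathcal S}\}\mid\mathbf p_i=p].$$
This function depends on $G$ only through $P$.

By independence, the variables $\mathbb E[u_m\mid\mathbf p_i]-1$ are projections of $u_m-1$ onto mutually orthogonal subspaces. Their squared norms thus sum to at most $\mathrm{var}(u_m)$. The triangle and Cauchy–Schwarz inequalities give
$$\|(\phi_m-1)_+\|_{L^2(P)}\le\{\mathrm{var}(u_m)/m\}^{1/2}\to0.$$
Along a subsequence, therefore, $c_m\to c\ge\rho$ and $\phi_m$ converges weakly in $L^2(P)$ to some $\phi$ with $0\le\phi\le1$.

Given $\mathbf p_i$, the set $N_i$ is independent of the other p-values and of the procedure's randomness. Hence, for every $G\in\mathfrak G(P)$,
$$P\phi_m=\mathbb E(u_mR)/m=c_m\mathbb P(E_m),\qquad G_0\phi_m=\mathbb E_G(u_mV)/m\le c_m\mathrm{FDR}_\kappa.$$
Since $G_0$ has density at most one with respect to $P$, we may pass to the limit. This gives $P\phi=c$ and $G_0\phi\le qc$. Lemma 3 now yields
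$$\Gamma_P(q)\ge(P-G_0^*)\phi\ge(1-q)c\ge(1-q)\rho,$$
which proves (a). In case (b), $(P-G_0^*)\phi=\lim\mathbb E_{G^*}\{u_m(R-V)\}/m\ge\gamma$, because $u_m$ is bounded and has mean one. ∎

*Proof of Lemma 3.* Let $\mu$ be the law of $\tilde{\mathbf p}_1$, and let $f_x(T)=\mathbb P(T_1=T\mid\tilde{\mathbf p}_1=x)$. Set $\phi=0$ at pairs $(x,T)$ that represent no p-value vector. For each $x$, consider the following dual linear programs, in which $U$ ranges over the $\kappa$-upsets:
$$\max_{z\ge0}\ \sum_Uz_U\sum_{T\in U}\phi(x,T)\quad\text{subject to}\quad\sum_{U\ni T}z_U\le f_x(T)\ \text{ for all }T,$$
$$\min_{a\ge0}\ \sum_Ta(T)f_x(T)\quad\text{subject to}\quad\sum_{T\in U}a(T)\ge\sum_{T\in U}\phi(x,T)\ \text{ for all }U.$$
Both are feasible, so they have optimal basic solutions with equal values. Their constraint matrices do not depend on $x$. Taking the first optimal basis in a fixed finite list gives measurable solutions $z_U(x)$ and $a(x,T)$.

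To define $G^*$, first draw $x$ from $\mu$. For each $U$ and each $T\in U$, assign probability $z_U(x)$ to the null set $N(U)$ with pattern $T$. Assign the remaining probability $f_x(T)-\sum_{U\ni T}z_U(x)$ to the null set $\emptyset$ with pattern $T$.

The marginal law is $P$. Given $x$ and the null set $N$, the law of the pattern is $N$-increasing, which implies (2). Thus $G^*\in\mathfrak G(P)$. Equality of the two optimal values gives $Pa=G_0^*\phi\le qP\phi$.

Now put $\phi'=(\phi-a)_+$ and $a'=\min\{(a-\phi)_+,w\}$. Their supports are disjoint, so $\phi'+a'/w\le1$. Fix $x$ and $U$. If the truncation at $w$ is inactive on $U$, then $\sum_{T\in U}(a'-\phi')=\sum_{T\in U}(a-\phi)\ge0$. Otherwise some member of $U$ has $a'=w$ and $\phi'=0$, so
$$\sum_{T\in U}a'\ge w\ge|U|-1\ge\sum_{T\in U}\phi'.$$
Hence $(\phi',a'/w)$ is an $\mathcal L$-scheme. Moreover,
$$Pa'\le Pa-P(\phi\wedge a)\le q\{P\phi-P(\phi\wedge a)\}=qP\phi'.$$
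It follows that $\Gamma_P(q)\ge P(\phi'-a')\ge P(\phi-a)=(P-G_0^*)\phi$. ∎

*Proof of Proposition 2.* (a) Here $w=1$. Subtracting $\phi\wedge\psi$ from both functions preserves the objective and the constraints in (7), so we may assume that their supports are disjoint.

Each $\{T\}$ with $T\ne\emptyset$ is a 1-upset, which forces $\phi(x,T)=0$. Put $u(x)=\phi(x,\emptyset)$. The 1-upsets $\{\emptyset,\{k\}\}$ force $\psi(x,\{k\})\ge u(x)$. Lowering $\psi$ to $u(x)\mathbf 1\{|T|=1\}$ preserves the constraints and does not decrease the objective.

(b) The inequality "$\le$" follows from $G_0\phi\le wP\psi$. Conversely, let $G_0\phi\le qP\phi$. Only null features have $|T|\ge\kappa$. Setting $\phi=0$ on these patterns therefore preserves both the constraint and the value $(P-G_0)\phi$.

Put $\psi(x,T)=w^{-1}\sum_{y\subsetneq T}\phi(x,y)$ if $|T|=\kappa$, and $\psi=0$ otherwise. This is the mirror of order $\kappa$ in which a feature with tag $y$ is retained with probability $\phi(x,y)$. It is an $\mathcal L$-scheme by Proposition 1, and $wP\psi=G_0\phi$ by Example 1. ∎

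*Proof of Theorem 4.* FDR control follows from Theorem 1.

For an $\mathcal L$-scheme $\sigma=(\phi,\psi)$, write $F(\sigma)=P(\phi-w\psi)$ and $H(\sigma)=P(w\psi-q\phi)$. Both are linear in $\sigma$, with integrands bounded by $w$ in absolute value. Write $\Gamma=\Gamma_P(q)$ and fix $\eta>0$.

Since $\Gamma_P(q')>0$, some scheme has $H<0$. Mixing a small amount of it into a nearly optimal scheme gives $\sigma$ with $H(\sigma)<0$ and $F(\sigma)>\Gamma-\eta$. The $\mu$-averages of $\sigma$ over dyadic cubes lie in $\mathcal L$ by convexity, and they converge to $\sigma$ in $L^1(\mu)$ by martingale convergence. We may thus assume that $\sigma$ is constant on the cubes of a fixed dyadic partition.

Let $\Delta$ be the $\ell_1$ distance between $\widehat P$ and $P$ on the $2^KD$ pairs of a cube and a pattern. Then $\mathbb E\Delta\le(2^KD/n_0)^{1/2}=o(\delta)$. With probability tending to one, $w\Delta\le\delta/2$ and $\sigma$ is feasible for the empirical program. On this event, the solution $\hat\sigma=(\hat\phi,\hat\psi)$ satisfies
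$$H(\hat\sigma)\le-\delta/2,\qquad\Gamma-\eta-\delta\le F(\hat\sigma)\le\Gamma.$$
Since $\eta$ is arbitrary, $F(\hat\sigma)\to\Gamma$ in probability.

Given the pilot set, the other features are independent and identically distributed. Up to errors of order $O_{\mathbb P}(\sqrt m)$, the numbers of candidates, controls and null candidates are therefore $(m-n_0)P\hat\phi$, $(m-n_0)P\hat\psi$ and $(m-n_0)G_0\hat\phi$. Because $\delta\sqrt m\to\infty$, we have $\mathbb P(\tau=0)\to1$. The bound on true discoveries follows from $(P-G_0)\hat\phi\ge F(\hat\sigma)$.

Finally, suppose that $\Gamma<\Gamma_P(1)$. Choose a scheme $\sigma_1$ with $F(\sigma_1)=\Gamma+c$ for some $c>0$. On the event above, put $\beta=|H(\hat\sigma)|/(|H(\hat\sigma)|+w)$. The scheme $(1-\beta)\hat\sigma+\beta\sigma_1$ has $H\le0$, and hence $F\le\Gamma$. This gives $\beta c\le\Gamma-F(\hat\sigma)$, so $H(\hat\sigma)\to0$ in probability. Therefore $(1-q)P\hat\phi=F(\hat\sigma)+H(\hat\sigma)\to\Gamma$ in probability, which proves the last statement. ∎

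### A.4 Power comparisons

*Proof of Proposition 3.* (a) The scheme of DHZ covers $\lambda(v)=\mathbf 1\{v\ge1\}$, and here $W=|\widehat{\mathcal S}|$. Apply Theorem 2 at level $\kappa q$, with $b=w=1$ and $1+\epsilon=1/(\kappa q)$. This gives
$$\mathbb P(|\widehat{\mathcal S}|\ge n)\le\exp\{-(1-\kappa q)^2n/4\}.$$
Summing over $n\ge1$ proves the bound.

(b) Take $m$ large enough that $\eta_m<1/2$. Call a feature *regular* if none of its p-values is at least $1-\eta_m$. The expected number of irregular features is at most $Km\eta_m=o(m_1)$.

For a regular feature, the masked values in $[0,\eta_m]$ are exactly its p-values in $[0,\eta_m]$. If there are at least $r$ of them, then $J$ contains at least $r$ of them. Hence $|T\cap J|\le d-1$, and the feature is a candidate.

Let $\mathcal M^*$ be the set of features in $\mathcal M_{-1}$ with at least $r$ displayed values in $[0,\eta_m]$. This set lies on the unmasking path. By the previous paragraph, all its controls are irregular, and it contains $m_1-o_{\mathbb P}(m_1)$ non-null candidates. It therefore satisfies the stopping condition with probability tending to one. On that event, $\widehat{\mathcal S}$ contains every candidate in $\mathcal M^*$. ∎
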